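\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Unbiased Moments and Cumulants of MMD at Every Order:\\ Minimal Sample Size and the Range of Quasi-Linear Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of the Maximum Mean Discrepancy (MMD) statistic has an unbiased estimator that costs $\cO(N\log N)$ for the univariate Laplace kernel, where $N=n+m$ is the total sample size. We extend this result to the central moments and cumulants of every order $r$. For the usual kernels, unbiased estimators exist if and only if $n,m\ge 2r$. On the line, one scan of the sorted data evaluates the minimum-variance estimators of the first $r$ central moments in $\cO(N\log N+r^{\cO(1)}N)$ operations, and cumulants cost $\cO(N\log N+2^{\cO(r)}N)$. The scan covers the Laplace, half-integer Mat\'ern and energy kernels. For the $\ell_1$ Laplace kernel on $\R^d$, the estimators are computable in quasi-linear time when $(d-1)(r-2)\le1$. In every other case they are at least as hard to compute as detecting a triangle in a sparse graph.
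\end{abstract}

\section{Introduction}\label{sec1}

Nonparametric two-sample inference compares two unknown distributions through finite samples. A standard tool is the Maximum Mean Discrepancy (MMD), the distance between the kernel mean embeddings of the distributions \cite{gretton}. Its square has a simple unbiased estimator, and tests and confidence bounds rest on the sampling distribution of that estimator.

The best understood feature of this distribution is its variance. Sutherland and Deka \cite{sutherland} estimated it without bias for equal sample sizes, and Wei et al.\ \cite{wei} analyzed unequal sizes through generalized U-statistics. Zhong et al.\ \cite{zhong} then obtained an exactly unbiased variance estimator for unequal sizes $n,m$. Higher moments matter as well, because the statistic is skewed under the null hypothesis. Gretton et al.\ \cite{gretton} fit Pearson curves using a third null moment that takes cubic time to compute.

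Exact acceleration is known for quantities built from row sums of kernel matrices. With $N=n+m$, Bodenham and Kawahara \cite{bodenham} compute the univariate Laplace MMD in $\cO(N\log N)$ operations. Zhong et al.\ \cite{zhong}, the work closest to ours, reach the same bound for their variance estimator by prefix and suffix accumulators. Exact quasi-linear matrix--vector products are also available for $\ell_1$ Laplace and Mat\'ern kernels in any fixed dimension \cite{bentley,lw,lwg}. For general higher-order U-statistics, Chen et al.\ \cite{chen} give an exact method that works on explicit kernel matrices, with an exponent of $N$ governed by treewidth.

From the third moment onward, however, the estimators contain sums over triangles and more complicated graphs, to which the row-sum formulas do not apply. We treat all orders $r$. We first write down the minimum-variance unbiased estimators of the $r$th central moment and cumulant by the classical method of distinct indices, and prove that $n,m\ge2r$ is exactly what is needed (Theorem~\ref{thm:est}). Our main result is that on the line these estimators cost $\cO(N\log N)$ for every fixed $r$, with only polynomial dependence on $r$ for central moments (Theorem~\ref{thm:fast}). The estimator and the running time of \cite{zhong} are the case $r=2$. We then classify all dimensions and orders for the $\ell_1$ Laplace kernel (Theorem~\ref{thm:dich}): unless triangles can be detected in quasi-linear time, quasi-linear computation is possible precisely when $(d-1)(r-2)\le1$.

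Section~\ref{sec2} fixes notation and recalls the known results that we use. Section~\ref{sec3} presents the estimators and the univariate algorithm. Section~\ref{sec4} treats multivariate samples, and Section~\ref{sec5} concludes. Two longer calculations are placed in Appendices~\ref{appA} and~\ref{appB}.

\section{Background}\label{sec2}

\subsection{Maximum Mean Discrepancy}

Let $k$ be a symmetric measurable kernel, and let $X,X'\sim\PP$ and $Y,Y'\sim\QQ$ be independent. The squared MMD is
\begin{equation}\label{eq:theta}
\theta=\E k(X,X')+\E k(Y,Y')-2\E k(X,Y).
\end{equation}
We observe independent i.i.d.\ samples of sizes $n,m\ge2$ from $\PP$ and $\QQ$, pooled as $z_1,\dots,z_N$. Index $i$ has the label $\ell(i)\in\{X,Y\}$ of its sample. Write $k_{ij}=k(z_i,z_j)$ and $(n)_a=n(n-1)\cdots(n-a+1)$. Throughout, a \emph{pair} consists of two distinct indices. The unbiased MMD statistic is a sum over ordered pairs,
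\begin{equation}\label{eq:U}
U=\sum_{i\ne j}w_{\ell(i)\ell(j)}k_{ij},\qquad
w_{XX}=\frac1{(n)_2},\quad w_{YY}=\frac1{(m)_2},\quad w_{XY}=w_{YX}=-\frac1{nm}.
\end{equation}

\subsection{Moments and cumulants of the MMD statistic}

Fix $r\ge2$ and assume that the three kernel values in Eq.~\eqref{eq:theta} have finite absolute $r$th moments. By H\"older's inequality, all products below are integrable. Our targets are the central moment and the cumulant
\begin{align}
M_r&=\E(U-\theta)^r=\sum_{t=0}^r(-1)^t\binom rt\theta^t\,\E U^{r-t},\label{eq:Mr}\\
\kappa_r&=\sum_{\pi}\mu(\pi)\prod_{B\in\pi}\E U^{|B|},\qquad \mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!,\label{eq:kr}
\end{align}
where $\pi$ runs over the partitions of $\{1,\dots,r\}$. In particular, $M_2=\kappa_2=\mathrm{Var}(U)$.

A statistic is \emph{symmetric} if it is invariant under permutations within each sample. Competing estimators are only required to be unbiased for finitely supported $\PP$ and $\QQ$. The next lemma is the two-sample form of a result of Halmos \cite{halmos}.

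\begin{lemma}\label{lem:halmos}
A functional of $(\PP,\QQ)$ has at most one symmetric unbiased estimator. If it has one, no unbiased estimator has smaller mean squared error at any $(\PP,\QQ)$.
\end{lemma}

\begin{proof}
On a fixed finite support, the mean of a symmetric statistic is a polynomial that is homogeneous in the weights of $\PP$ and in those of $\QQ$. Its coefficients are positive multiples of the values of the statistic. A symmetric statistic whose mean is always zero therefore vanishes, which gives uniqueness. Averaging any unbiased estimator over permutations yields the symmetric one, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Lossless acceleration of kernel sums}

We count arithmetic operations, comparisons and evaluations of elementary functions at unit cost. \emph{Quasi-linear} means $N(\log N)^{\cO(1)}$. The Laplace kernel on $\R^d$ is $k_{\mathrm L}(x,y)=\exp(-\|x-y\|_1/\sigma)$.

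\begin{proposition}[\cite{bentley,lw,lwg}]\label{pro:mvm}
For fixed $d$, the product of the matrix $(k_{\mathrm L}(z_i,z_j))_{i,j\le N}$ with a vector can be computed exactly in $\cO(N\log^{\max(1,d-1)}N)$ operations.
\end{proposition}

On the line we allow every kernel of the form
\begin{equation}\label{eq:class}
k(x,y)=\bp^\top\exp(|x-y|\bA)\,\bq,\qquad \bp,\bq\in\R^\rho,\quad \bA\in\R^{\rho\times\rho}.
\end{equation}
These are the exponential polynomials in $|x-y|$. They include the Laplace kernel ($\rho=1$), sums of $\rho$ Laplace kernels, the Mat\'ern kernel of smoothness $\rho-\frac12$, and the energy kernel $-|x-y|$ ($\rho=2$). The kernel is regarded as fixed, so $\exp(\delta\bA)$ costs $\cO(1)$ operations for each $\delta$.

\section{Unbiased estimation at every order and accelerated computation}\label{sec3}

\subsection{Unbiased estimation of moments and cumulants}

Eqs.~\eqref{eq:Mr} and \eqref{eq:kr} are linear combinations of the products
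\[
\Psi_{t;s_1,\dots,s_L}=\theta^t\prod_{g=1}^L\E U^{s_g},\qquad t+s_1+\dots+s_L=r.
\]
As in Fisher's $k$-statistics \cite{fisher}, we estimate a product by giving its factors disjoint sets of observations.

A \emph{configuration} $\omega$ of type $(t;s_1,\dots,s_L)$ consists of lists of ordered pairs, numbered $0,\dots,L$. List $0$ has $t$ pairs, whose $2t$ entries are all distinct. List $g\ge1$ has $s_g$ pairs, which may overlap or repeat. The \emph{support} of a list is the set of indices in it, and the supports of different lists must be disjoint. Let $a_g$ and $b_g$ count the $X$- and $Y$-indices in the support of list $g$. For $n,m\ge2r$, define
\begin{align}
K(\omega)&=\prod_{(i,j)\text{ in list }0}k_{ij}\ \prod_{g=1}^L\ \prod_{(i,j)\text{ in list }g}w_{\ell(i)\ell(j)}k_{ij},\nonumber\\
\widehat\Psi_{t;s_1,\dots,s_L}&=\sum_\omega(-1)^{b_0}\,
\frac{\prod_{g=1}^L(n)_{a_g}(m)_{b_g}}{(n)_{a_0+\dots+a_L}\,(m)_{b_0+\dots+b_L}}\,K(\omega).\label{eq:Psi}
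\end{align}
Substitution into Eqs.~\eqref{eq:Mr} and \eqref{eq:kr} gives
\begin{equation}\label{eq:est}
\widehat M_r=\sum_{t=0}^r(-1)^t\binom rt\widehat\Psi_{t;r-t},\qquad
\widehat\kappa_r=\sum_\pi\mu(\pi)\,\widehat\Psi_{0;(|B|)_{B\in\pi}}.
\end{equation}

\begin{theorem}\label{thm:est}
Let $r\ge2$.
\begin{enumerate}
\item[(i)] If $n,m\ge2r$, then $\E\widehat M_r=M_r$ and $\E\widehat\kappa_r=\kappa_r$. These are the only symmetric unbiased estimators, and they have uniformly minimum variance.
\item[(ii)] Let $k$ be a kernel on $\R^d$ with $k(x,x)=1$ and $k(x,y)\to0$ as $\|x-y\|\to\infty$, such as a Gaussian, Laplace or Mat\'ern kernel. If $\min(n,m)<2r$, then neither $M_r$ nor $\kappa_r$ has an unbiased estimator.
\end{enumerate}
\end{theorem}

\begin{proof}
Group the configurations into orbits under permutations within each sample. An orbit is specified by a labelling of the $2t$ positions of list $0$ and by an orbit for each list $g\ge1$. All such choices occur, since a configuration uses at most $2r\le\min(n,m)$ indices. The size of the orbit of $\omega$ is the denominator in Eq.~\eqref{eq:Psi}, and the orbit of list $g$ alone has size $(n)_{a_g}(m)_{b_g}$. The supports are disjoint, so $\E K(\omega)$ factors over the lists. Hence $\E\widehat\Psi_{t;s_1,\dots,s_L}$ is a product of $L+1$ sums. The sum for list $g\ge1$ is the expansion of $\E U^{s_g}$ from Eq.~\eqref{eq:U}. The signed sum over the labellings of list $0$ is the expansion of $\theta^t$ from Eq.~\eqref{eq:theta}. This proves unbiasedness, and Lemma~\ref{lem:halmos} completes (i). Part (ii) is proved in Appendix~\ref{appA}.
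\end{proof}

By uniqueness, $\widehat M_2$ is the variance estimator of \cite{zhong}. It equals $U^2$ minus the symmetric unbiased estimator of $\theta^2$, a form used by Wang and Lindsay \cite{wang}. The next proposition shows that the estimation error is smaller by a factor $\min(n,m)^{-1/2}$ than the general bound on the target. It does not address the smaller scale of the targets under the null hypothesis.

\begin{proposition}\label{pro:acc}
Let $|k|\le1$ and $n_*=\min(n,m)\ge2r$. With $C_r$ depending only on $r$,
\[
|\kappa_r|+\sqrt{n_*\mathrm{Var}(\widehat\kappa_r)}\le C_r\,n_*^{1-r},\qquad
|M_r|+\sqrt{n_*\mathrm{Var}(\widehat M_r)}\le C_r\,n_*^{-\lceil r/2\rceil}.
\]
\end{proposition}

\begin{proof}
By multilinearity, $\kappa_r$ is a weighted sum of joint cumulants of kernel values over lists of $r$ pairs. A joint cumulant vanishes unless its pairs form a connected graph. Consider an orbit of connected lists with support sizes $a,b$ and with $D_X\ge a$ and $D_Y\ge b$ entries of the two labels. Since $a+b\le r+1$ and $D_X+D_Y=2r$, its total absolute weight is at most $2^rn^{a-D_X}m^{b-D_Y}\le2^rn_*^{1-r}$.

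Expanding the joint cumulants into moments writes $\kappa_r$ as a sum of a bounded number of terms. Each is a coefficient of size $\cO(n_*^{1-r})$ times the mean of a product of $r$ kernel values at no more than $2r$ independent observations. The U-statistic for such a mean has variance $\cO(1/n_*)$, because only a fraction $\cO(1/n_*)$ of the pairs of its terms share an index. By Lemma~\ref{lem:halmos}, substituting these U-statistics gives $\widehat\kappa_r$, and the first bound follows. Finally, $M_r=\sum_\pi\prod_{B\in\pi}\kappa_{|B|}$ over partitions without singletons. The same argument applies with coefficients $\cO(n_*^{|\pi|-r})$, where $|\pi|\le\lfloor r/2\rfloor$.
\end{proof}

\subsection{Polynomial accumulators}

The sum in Eq.~\eqref{eq:Psi} ranges over all multigraphs with $r$ edges. To handle them at once, we replace the scalar accumulators of \cite{bodenham,zhong} by a generating polynomial. The construction is in the spirit of the transfer-operator method for exponential interactions on a line, which goes back to Kac \cite{kac}.

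Let $k$ be as in Eq.~\eqref{eq:class}, and sort the pooled sample so that $z_1\le\dots\le z_N$, with $z_0=z_1$. For $g=0,\dots,L$, a variable $u_g$ counts the pairs in list $g$, and variables $\alpha_{gX},\alpha_{gY}$ count its support. Pairs whose right endpoint has not yet been reached are carried by vectors of $\rho$ variables: $\eta$ for list $0$, and $\xi_{gX},\xi_{gY}$ for list $g\ge1$. On formal power series $F$ in these variables, define three operators.
\begin{itemize}
\item $\mathcal D_i$ substitutes $\exp((z_i-z_{i-1})\bA)\zeta$ for every vector variable $\zeta$.
\item $\mathcal T_{g\ell}$ substitutes $\xi_{gX}+2w_{X\ell}\bq$ for $\xi_{gX}$ and $\xi_{gY}+2w_{Y\ell}\bq$ for $\xi_{gY}$, and then multiplies by $\exp(u_g\bp^\top\xi_{g\ell})$.
\item $\mathcal H F=u_0(\bp^\top\eta)F+\bq^\top\nabla_\eta F$.
\end{itemize}
Starting from $F_0=1$, set
\begin{equation}\label{eq:rec}
F_i=\Big(\mathrm{Id}+\alpha_{0\ell(i)}\mathcal H+\sum_{g=1}^L\alpha_{g\ell(i)}\big(\mathcal T_{g\ell(i)}-\mathrm{Id}\big)\Big)\mathcal D_iF_{i-1},\qquad i=1,\dots,N.
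\end{equation}

\begin{proposition}\label{pro:rec}
Let $F^\circ$ be $F_N$ with all vector variables set to zero. The sum of $K(\omega)$ over the configurations of type $(t;s_1,\dots,s_L)$ with prescribed counts $(a_g,b_g)_{g=0}^L$ equals
\begin{equation}\label{eq:coef}
2^t\,t!\,s_1!\cdots s_L!\ \Big[u_0^tu_1^{s_1}\cdots u_L^{s_L}\prod_{g=0}^L\alpha_{gX}^{a_g}\alpha_{gY}^{b_g}\Big]F^\circ,
\end{equation}
where the bracket extracts a coefficient.
\end{proposition}

\begin{proof}
Expand the recursion. A term is determined by disjoint sets $S_0,\dots,S_L$ and by subsets $T_g\subseteq S_g$ for $g\ge1$. Here $S_g$ holds the steps at which a factor $\alpha_{g\ell(i)}$ is chosen, and $T_g$ holds those at which $\mathcal T_{g\ell(i)}$ is applied. Operators for different lists act on different variables, and $\mathcal D_i$ preserves products. Apart from its sign and its $\alpha$-monomial, the term is thus a product of one factor for each list.

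Put $Q(T)=\sum_{j\ne j'\in T}w_{\ell(j)\ell(j')}k_{jj'}$ and $[i]=\{1,\dots,i\}$. We claim that after step $i$ the factor for $g\ge1$ is
\[
\exp\Big(u_g\,Q(T_g\cap[i])+u_g\sum_{j\in T_g\cap[i]}\bp^\top e^{(z_i-z_j)\bA}\xi_{g\ell(j)}\Big).
\]
This follows by induction. The operator $\mathcal D_i$ changes $z_{i-1}$ to $z_i$ by the semigroup property. If $i\in T_g$, the substitution in $\mathcal T_{g\ell(i)}$ adds $2u_gw_{\ell(j)\ell(i)}k_{ji}$ to the exponent for each earlier $j\in T_g$, and the multiplication adds the summand $j=i$. At the end, setting the vectors to zero and summing over $T_g$ gives
\[
\sum_{s\ge0}\frac{u_g^s}{s!}\sum_{T\subseteq S_g}(-1)^{|S_g\setminus T|}Q(T)^s.
\]
By inclusion--exclusion, the inner sum is the total weight of the lists of $s$ pairs with support exactly $S_g$.

After step $i$, the factor for list $0$ is a sum over the partial matchings of $S_0\cap[i]$. A matched pair $\{j,j'\}$ contributes $u_0k_{jj'}$, and an unmatched $j$ contributes $u_0\bp^\top e^{(z_i-z_j)\bA}\eta$. Indeed, the first part of $\mathcal H$ leaves $i$ unmatched, and by the product rule the second part matches $i$ with one unmatched earlier index. At $\eta=0$ only the perfect matchings remain. Each one with $t$ pairs can be ordered and oriented in $2^tt!$ ways, which proves Eq.~\eqref{eq:coef}.
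\end{proof}

\subsection{Accelerated computation of the estimators}

Given bounds $t,s_1,\dots,s_L$, we \emph{truncate} as follows. We discard every monomial whose degree exceeds $t$ in $u_0$, or, for some $g\ge1$, exceeds $s_g$ in $u_g$ or $2s_g$ in $(\alpha_{gX},\alpha_{gY})$. No operator lowers these degrees, so the retained coefficients are exact. Algorithm~\ref{alg} states the resulting procedure for central moments.

\begin{algorithm}[ht]
\caption{Unbiased central moments of MMD up to order $r$}\label{alg}
\begin{algorithmic}[1]
\Require Univariate samples of sizes $n,m\ge2r$; kernel parameters $\bp,\bA,\bq$
\Ensure $\widehat M_2,\dots,\widehat M_r$
\State Sort the pooled sample and keep the labels
\State $L\Leftarrow1$; $F_0\Leftarrow1$
\For{$i=1$ to $N$}
\State Compute $F_i$ by Eq.~\eqref{eq:rec}, truncated with $t=s_1=r$; discard $F_{i-1}$
\EndFor
\State Obtain $\widehat\Psi_{t;s}$ for all $t+s\le r$ from Eqs.~\eqref{eq:Psi} and \eqref{eq:coef}
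\State \Return the combinations in Eq.~\eqref{eq:est}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $k$ have the form \eqref{eq:class}, and let $n,m\ge2r$. Algorithm~\ref{alg} computes $\widehat M_2,\dots,\widehat M_r$ exactly with
\[
\cO(N\log N+r^{3\rho+6}N)\ \text{operations}\qquad\text{and}\qquad\cO(N+r^{3\rho+5})\ \text{memory}.
\]
The estimator $\widehat\kappa_r$ can be computed exactly with $\cO(N\log N+2^{\cO(r)}N)$ operations and $\cO(N+2^{\cO(r)})$ memory. The implied constants depend only on the kernel.
\end{theorem}

\begin{proof}
Correctness is Proposition~\ref{pro:rec}. The recursion preserves two properties of every monomial. Its degree in $(\xi_{gX},\xi_{gY})$ is at most its degree in $u_g$. Its total degree in $(\alpha_{0X},\alpha_{0Y},\eta)$ is twice its degree in $u_0$. The number of retained monomials is therefore at most
\[
R=(2t+1)^{\rho+2}\prod_{g=1}^L(2s_g+1)^{2\rho+3}.
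\]

Gaussian elimination writes the matrix in $\mathcal D_i$ as a product of $\cO(\rho^2)$ elementary matrices. One step thus consists of $\cO(L+1)$ elementary transformations and additions of coefficient arrays. A transformation swaps two scalar variables, rescales one, adds to one a constant or a multiple of another, differentiates in one, or multiplies by a monomial or its exponential. After truncation, each sends a monomial to at most $r+1$ monomials. Once powers, factorials and binomial coefficients are tabulated, it costs $\cO(rR)$ operations.

In Algorithm~\ref{alg}, $R=\cO(r^{3\rho+5})$, and the final assembly costs no more than one step. This gives the first claim. For $\widehat\kappa_r$, group the partitions in Eq.~\eqref{eq:est} by their block sizes, and run the recursion with $t=0$ for each of the at most $2^r$ groups. Since $2s+1\le3^s$, each run has $R\le3^{(2\rho+3)r}$.
\end{proof}

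The same scan gives the moments of the permutation distribution. Formulas for the first two appear in \cite{song}.

\begin{corollary}\label{cor:perm}
For a kernel of the form \eqref{eq:class}, the first $r$ moments of $U$ under a uniformly random permutation of the labels can be computed exactly in $\cO(N\log N+r^{2\rho+4}N)$ operations.
\end{corollary}

\begin{proof}
Take $t=0$, $L=1$ and $s_1=r$, and in Eq.~\eqref{eq:rec} sum the label-dependent term over both labels. By the proof of Proposition~\ref{pro:rec}, $s!\,[u_1^s\alpha_{1X}^a\alpha_{1Y}^b]F^\circ$ is now the total weight of all lists of $s$ pairs, summed over all labellings of their support with counts $a,b$. Each such labelling has probability $(n)_a(m)_b/(N)_{a+b}$. Summing against these probabilities over $a+b\le N$ gives the $s$th moment.
\end{proof}

\section{Multivariate samples}\label{sec4}

We now consider the Laplace kernel on $\R^d$. Our benchmark problem is to decide whether a graph with $E$ edges contains a triangle. The algorithm of Alon et al.\ \cite{ayz} has exponent at least $4/3$ in $E$ even with optimal matrix multiplication. Abboud and Vassilevska Williams \cite{avw} conjectured that the exponent cannot be brought arbitrarily close to $1$.

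\begin{theorem}\label{thm:dich}
Fix $d\ge1$ and $r\ge2$, let $k=k_{\mathrm L}$ on $\R^d$, and let $T$ be either $\widehat M_r$ or $\widehat\kappa_r$.
\begin{enumerate}
\item[(i)] If $(d-1)(r-2)\le1$, then $T$ can be computed exactly in $\cO(N\log^{\max(1,d-1)}N)$ operations.
\item[(ii)] If $(d-1)(r-2)\ge2$, then triangle detection in a graph with $E$ edges reduces to $\cO(1)$ evaluations of $T$ with $n=m=\cO(E)$ and $\cO(E)$ further operations. It suffices to evaluate $T$ with additive error $N^{-12r-2}$ and to perform the further operations with $\cO(\log E)$ bits of precision.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:halmos}, part (ii) cannot be avoided by choosing another symmetric unbiased estimator.

\subsection{The quasi-linear cases}

For $r=2$ the claim follows directly from Proposition~\ref{pro:mvm} and the formulas of \cite{zhong}. For $r=3$ we combine the standard removal of distinctness constraints (see \cite{chen}) with a weighted form of counting permutation patterns of length three \cite{ezl,dudek}.

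\begin{proof}[Proof of Theorem~\ref{thm:dich}(i)]
The case $d=1$ is Theorem~\ref{thm:fast}, so suppose that $r=2$ or $(d,r)=(2,3)$. The sum over one orbit in Eq.~\eqref{eq:Psi} is a multiple of a sum over injective placements of a multigraph with $r$ edges. Each edge carries a kernel value, and each vertex carries a label indicator. Set $k_{ii}=0$. M\"obius inversion over the partitions of the vertices turns this into a bounded number of unrestricted sums for quotient multigraphs. Quotients with a loop contribute zero.

After parallel edges are merged, each remaining quotient is a forest or, if $r=3$, a triangle. A power of a Laplace kernel is again a Laplace kernel. A forest is therefore evaluated by summing out one leaf at a time with Proposition~\ref{pro:mvm}, subtracting the diagonal each time.

It remains to evaluate a triangle in the plane. The product $k_{ij}k_{jl}k_{li}$ equals $\exp(-P/\sigma)$, where $P$ is the perimeter of the bounding box of the three points. Break ties by index and fix the order of the three vertices on each axis. The summand then factors as $f_ig_jh_l$. Some vertex is the middle one on neither axis. After reflection and renaming, $l$ is the largest on both axes and $i$ is to the left of $j$. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $f_ig_jh_l$ over such triples with $i$ below $j$ and with $i$ above $j$.

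Insert the points from bottom to top into a balanced binary tree ordered from left to right. Each node stores the triple $(\sum f_i,\ \sum g_j,\ \sum_{i\text{ left of }j}f_ig_j)$ for the inserted points in its range. Adjacent ranges combine by
\[
(a,b,c)\circ(a',b',c')=(a+a',\,b+b',\,c+c'+ab'),
\]
so insertions and prefix queries cost $\cO(\log N)$. Query the points to the left of $l$ just before inserting $l$. The third entries, weighted by $h_l$, add up to $\Sigma_1+\Sigma_2$. The first entry at $j$ is the sum $\bar f_j$ of $f_i$ over the points below and to the left of $j$. A second sweep with $\bar f_jg_j$ in place of $f_j$ yields $\Sigma_1$. Both sums thus cost $\cO(N\log N)$.
\end{proof}

\subsection{Reduction from triangle detection}

We encode edges as points, as Dudek and Gawrychowski \cite{dudek} do for permutation patterns. Here, however, the kernel matrix is dense and $T$ mixes many graph sums. Isolating one term of such a mixture by interpolation is a familiar strategy \cite{cdm}. We carry it out by shifting groups of points and measuring the jump in the derivative of $e^{-|x|}$ at zero.

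By Eqs.~\eqref{eq:Psi} and \eqref{eq:est},
\begin{equation}\label{eq:cF}
T=\sum_{\mathcal F}c(\mathcal F)\prod_{e\in\mathcal F}k_e,
\end{equation}
where $\mathcal F$ runs over the multisets of $r$ unordered pairs. The coefficient $c(\mathcal F)$ depends only on $n$, $m$ and the shape of $\mathcal F$ with its labels. Let $r\ge3$ and $q=\min(r,4)$. For $B\subseteq\{1,\dots,q\}$, take a cycle on $1,\dots,q$, split each vertex in $B$ into two vertices of degree one, and add $r-q$ copies of one pair disjoint from the rest. Let $c_B$ be the coefficient of this shape when all labels are $X$.

\begin{lemma}\label{lem:gamma}
For either choice of $T$ and all sufficiently large $n$, the number $\Gamma=\sum_B(-1)^{|B|}c_B$ satisfies $|\Gamma|\ge n^{-2r-1}$.
\end{lemma}

The proof is given in Appendix~\ref{appB}.

\begin{proof}[Proof of Theorem~\ref{thm:dich}(ii)]
By scaling, take $\sigma=1$. We may assume that $E$ is large and that the graph has vertices $1,\dots,J$, none of them isolated, so that $J\le2E$. Indices $g\in\{1,\dots,q\}$ are read cyclically.

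\emph{The samples.} Let $\mathcal R_1=\mathcal R_2=\mathcal R_3$ be the set of edges, taken in both directions. If $q=4$, let $\mathcal R_4=\{(v,v):1\le v\le J\}$. The graph has a triangle exactly when there are $v_1,\dots,v_q$ with $(v_{g-1},v_g)\in\mathcal R_g$ for all $g$. If $q=3$, then $d\ge3$, and we choose the axes $a(g)=g$. If $q=4$, then $d\ge2$, and we choose $(a(1),\dots,a(4))=(1,2,1,2)$. In both cases $a(g-1)\ne a(g)$.

Put $\beta_g(v)=2g+v/J$, and let $\tau_0,\dots,\tau_q$ be shifts of absolute value at most $1/(4J)$. The group $G_g$ has one point for each $(v,v')\in\mathcal R_g$. Its coordinate is $\beta_{g-1}(v)$ on axis $a(g-1)$, is $\beta_g(v')+\tau_g$ on axis $a(g)$, and is zero on the other axes. The $X$-sample consists of these groups and the \emph{auxiliary pair} $(-2+\tau_0,0,\dots,0)$, $(-4,0,\dots,0)$. The $Y$-sample consists of $n$ copies of the origin. Thus $6E\le n=m\le8E+2$.

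A \emph{$g$-link} is a pair formed by a point $(v,v')$ of $G_g$ and a point $(v',v'')$ of $G_{g+1}$. Its coordinate difference on axis $a(g)$ is $\tau_g$. Every other coordinate difference is independent of the shifts or has constant sign. Hence
\[
\prod_{e\in\mathcal F}k_e(\tau)=e^{\lambda_0\tau_0}\prod_{g=1}^qe^{\lambda_g\tau_g-\nu_g|\tau_g|}\prod_{e\in\mathcal F}k_e(0),
\]
where $\nu_g$ counts the $g$-links in $\mathcal F$, and the $\lambda_g$ are integers with $|\lambda_0|\le r$ and $|\lambda_g|+\nu_g\le r$. Only the auxiliary pair contributes negatively to $\lambda_0$, so $\mathcal F$ contains at least $-\lambda_0$ copies of it.

\emph{Isolating the links.} Let $h=1/(8rJ)$. The coefficients of a sum $\sum_{|\lambda|\le r}y_\lambda e^{\lambda\tau}$ are linear combinations of its values at $0,h,\dots,2rh$, and also of its values at $0,-h,\dots,-2rh$. These are Vandermonde systems with node spacing of order $1/J$, so the weights are $\cO(J^{2r})$. We obtain two linear functionals of the values at $jh$, $|j|\le2r$. The functional $\Lambda_0$ extracts the coefficient of $e^{(q-r)\tau}$. The functional $\Lambda$ interpolates on each side of zero and returns half of the left derivative minus half of the right derivative. It satisfies $\Lambda(e^{\lambda\tau-\nu|\tau|})=\nu$ for integers $\lambda$ and $\nu\ge0$ with $|\lambda|+\nu\le r$.

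Apply $\Lambda_0$ in $\tau_0$ and $\Lambda$ in each of $\tau_1,\dots,\tau_q$ to Eq.~\eqref{eq:cF}. This takes at most $(4r+1)^5$ evaluations of $T$. A surviving $\mathcal F$ has a $g$-link for every $g$ and at least $r-q$ copies of the auxiliary pair. Since it has only $r$ pairs, it consists of exactly one $g$-link $e_g$ for each $g$ and exactly $r-q$ such copies. Conversely, every such $\mathcal F$ survives with multiplier one. Let $B(\mathbf e)$ be the set of $g$ for which $e_{g-1}$ and $e_g$ have different endpoints in $G_g$. After division by $e^{-2(r-q)}$, we have computed
\[
Z=\sum_{\mathbf e}c_{B(\mathbf e)}\prod_{g=1}^qk_{e_g}(0).
\]

\emph{Removing the paths.} Let $S_B$ be the sum of $\prod_gk_{e_g}(0)$ over the $\mathbf e$ with $B(\mathbf e)\subseteq B$. Inclusion--exclusion gives
\begin{equation}\label{eq:Z}
Z=\Gamma S_\emptyset+\sum_{B\ne\emptyset}S_B\sum_{B'\supseteq B}(-1)^{|B'\setminus B|}c_{B'}.
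\end{equation}
Let $\mathbf H_g$ be the matrix indexed by $G_g\times G_{g+1}$ with entry $k_e(0)$ at each $g$-link $e$ and zero elsewhere. On each axis other than $a(g)$, the two groups lie in disjoint intervals or are both at zero. The entry of a link therefore factors over its two endpoints. It follows that $\mathbf H_g$ is block diagonal, with one rank-one block for each vertex $v'$, and can be applied to a vector in $\cO(E)$ operations. For $B\ne\emptyset$, the sum $S_B$ is the product of the numbers $\mathbf 1^\top\mathbf H_g\cdots\mathbf H_{g'-1}\mathbf 1$ over the arcs from $g\in B$ to the next element $g'$ of $B$. It thus costs $\cO(E)$ operations. Each $c_B$ costs $\cO(1)$ operations by Eq.~\eqref{eq:gam} below.

By Lemma~\ref{lem:gamma}, Eq.~\eqref{eq:Z} now determines $S_\emptyset$. This sum has one term for each sequence $v_1,\dots,v_q$ as above. All coordinates are bounded, so each term exceeds a positive absolute constant. Hence $S_\emptyset$ is zero if the graph has no triangle, and is bounded away from zero otherwise.

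An error $\varepsilon$ in each value of $T$ changes the computed $S_\emptyset$ by $\cO(\varepsilon J^{10r}n^{2r+1})$, which tends to zero for $\varepsilon=N^{-12r-2}$. The remaining computations involve numbers of polynomial size, products of boundedly many factors, and divisors that are at least inverse polynomial. A precision of $\cO(\log E)$ bits therefore suffices.
\end{proof}

\section{Conclusion}\label{sec5}

We have extended exact unbiased estimation and lossless acceleration from the variance of the MMD statistic to all of its moments and cumulants.
\begin{itemize}
\item[(1)] For the usual kernels, order $r$ can be estimated without bias exactly when both samples have at least $2r$ observations.
\item[(2)] On the line, every fixed order costs $\cO(N\log N)$ for all exponential-polynomial kernels. The dependence on $r$ is polynomial for central moments and permutation moments.
\item[(3)] For the $\ell_1$ Laplace kernel, quasi-linear computation is possible when $(d-1)(r-2)\le1$. Any further case would give a quasi-linear algorithm for triangle detection.
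\item[(4)] Our upper bounds count exact arithmetic operations, and we have not studied floating-point stability. We leave open whether cumulants admit a polynomial dependence on $r$, and what happens for the Euclidean norm when $d\ge2$.
\end{itemize}

\appendix

\section{Necessity of the sample size condition}\label{appA}

We prove Theorem~\ref{thm:est}(ii). By symmetry, assume that $2\le n<2r$. Let $\QQ$ be a point mass, and let $\PP$ have $2r$ other atoms with probabilities $\lambda_1,\dots,\lambda_{2r}$. A target with an unbiased estimator is a polynomial of degree at most $n$ in $\lambda$ on the simplex. These polynomials form a finite-dimensional space, so the property survives pointwise limits. As the distances between the atoms tend to infinity, $U$ tends to $1+W/\nu$. Here $\nu=(n)_2$, and $W$ counts the ordered pairs of $X$-observations that fall on the same atom. It suffices to show that the $r$th cumulant and central moment of $W$ have degree greater than $n$.

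Give the power sum $\psi_v=\sum_i\lambda_i^v$ weight $v$. By Newton's identities, $(\psi_1,\dots,\psi_{2r})$ maps $\mathbb C^{2r}$ onto itself. Hence $\psi_2,\dots,\psi_{2r}$ are algebraically independent on the hyperplane $\psi_1=0$, which is parallel to the simplex. The degree on the simplex of a polynomial in these power sums is therefore the largest weight of its monomials.

The moment $\E W^s$ is a sum over lists of $s$ ordered pairs from $\{1,\dots,n\}$. A list contributes the product of $\psi_v$ over the connected components of its graph, where $v$ is the number of vertices of the component. All weights are at most $\min(n,2s)$, and the part of weight $2s$ is $(n)_{2s}\psi_2^s$.

\subsection{Cumulants}

The part of weight $2r$ of the $r$th cumulant is $\psi_2^r\,r!\,[z^r]\log A(z)$, where $A(z)=\sum_s(n)_{2s}z^s/s!$. The Hermite polynomial $H_n(x)=(2x)^nA(-1/(4x^2))$ has simple real zeros \cite{szego}. Thus $A(z)=\prod_i(1+4x_i^2z)$ over its $\lfloor n/2\rfloor\ge1$ positive zeros, and
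\[
[z^r]\log A(z)=\frac{(-1)^{r-1}}r\sum_i(4x_i^2)^r\ne0.
\]
The degree is $2r>n$.

\subsection{Central moments}

The central moment is
\begin{equation}\label{eq:Wc}
\sum_{t=0}^r\binom rt(-\nu\psi_2)^t\,\E W^{r-t}.
\end{equation}
Its part of weight $2r$ can vanish, as it does for $n=4$ and $r=12$. We exhibit a monomial of weight greater than $n$ with nonzero coefficient in each of three cases.

\paragraph{Case 1: $n=2$.} Here $\E W^s=2^s\psi_2$ for $s\ge1$, so $\psi_2^r$ has coefficient $(-2)^r(1-r)\ne0$.

\paragraph{Case 2: $3\le n\le r$.} The monomial $\psi_n\psi_2$ arises only from $t=1$. Its coefficient is $-r\nu$ times the number of lists of $r-1$ pairs that connect all $n$ indices. This number is positive because $r-1\ge n-1$.

\paragraph{Case 3: $r<n<2r$.} If $n=2r-1$, put $j=r$ and $v=0$, and read $\psi_0$ as $1$. Otherwise put $j=n-r$ and $v=r-j+1\ge3$. In both cases $j\ge1$, and $\psi_v\psi_2^j$ has weight $v+2j=n+1$.

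To contribute to this monomial in term $t$ of Eq.~\eqref{eq:Wc}, a list needs $j-t$ components on two vertices and, if $v>0$, one component on $v$ vertices. This requires at least $(j-t)+(r-j)=r-t$ pairs. So the large component is a tree, and each small component is a single pair. There are $\binom{r-t}{r-j}\,C\,(2j-1)_{2j-2t}$ such lists, where $C>0$ counts the lists that form a tree on $v$ of the $n$ indices, and $C=1$ if $v=0$. The term $t=0$ vanishes, and the coefficient equals
\[
C\binom rj(2j-1)!\sum_{t=1}^j\binom jt\frac{(-\nu)^t}{(2t-1)!}
=-j\nu\,C\binom rj(2j-1)!\,\Big[1+\sum_{t=2}^j\binom{j-1}{t-1}\frac{2(-\nu)^{t-1}}{(2t)!}\Big].
\]
For $(n,r)=(3,2)$ the bracket is $1/2$, and for $(n,r)=(4,3)$ it is $1$. Otherwise $n\ge5$, and the odd one of $n$ and $n-1$ is at least $5$. Hence $\nu$ is divisible by a prime $p\ge5$ or by $9$, in which case we take $p=3$. By Legendre's formula, the $p$-adic valuation of $(2t)!$ is at most $(2t-1)/(p-1)$. For $t\ge2$, the summand has valuation at least $(t-1)-(2t-1)/4>0$ in the first case and $2(t-1)-(2t-1)/2>0$ in the second. The bracket thus has valuation zero and does not vanish. \qed

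\section{The coefficient of the cycle}\label{appB}

We prove Lemma~\ref{lem:gamma}. Fix $B$. Suppose that its shape has $v$ vertices and $l$ components, of sizes $v_1,\dots,v_l$, and that $j$ of the components are single unrepeated pairs. Write
\[
c_B=\frac{2^r\,r!}{(r-q)!\,(n)_2^r}\,\gamma_B,
\]
where $2^rr!/(r-q)!$ is the number of ways to order and orient the pairs. In $\widehat M_r$, list $0$ consists of $t$ of the $j$ single pairs. In $\widehat\kappa_r$, the lists partition the components. Eqs.~\eqref{eq:Psi} and \eqref{eq:est} give, respectively,
\begin{equation}\label{eq:gam}
\gamma_B^M=\sum_{t=0}^j(-1)^t\binom jt\frac{(n)_2^t\,(n)_{v-2t}}{(n)_v},\qquad
\gamma_B^\kappa=\sum_{\pi}\mu(\pi)\frac{\prod_{D\in\pi}(n)_{v_D}}{(n)_v}.
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,l\}$, and $v_D=\sum_{i\in D}v_i$.

We expand with $(n)_a=n^a\big(1-\binom a2/n+\cO(n^{-2})\big)$. Up to $\cO(n^{-2})$, the first fraction in Eq.~\eqref{eq:gam} is $1+2t(v-t-1)/n$. The second is $1+n^{-1}\sum v_iv_{i'}$, summed over $i<i'$ in different blocks. The sum of $\mu(\pi)$ over all partitions is $1$ for $l=1$ and zero otherwise. Merging $i$ with $i'$ shows that its sum over the partitions joining them is $1$ for $l=2$ and zero otherwise. Up to $\cO(n^{-2})$, we obtain
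\[
\gamma_B^M=\begin{cases}1,&j=0,\\-2(v-2)/n,&j=1,\\-4/n,&j=2,\\0,&j\ge3,\end{cases}
\qquad
\gamma_B^\kappa=\begin{cases}1,&l=1,\\-v_1v_2/n,&l=2,\\0,&l\ge3.\end{cases}
\]

The split cycle has $q+|B|$ vertices and $\max(1,|B|)$ components. It has one single pair for each $g$ with $g,g+1\in B$. When $r\ge5$ there is one more component, on two vertices, and it counts toward $j$ exactly when $r=5$. The leading term of $\sum_B(-1)^{|B|}\gamma_B$ is therefore as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Order & $T=\widehat M_r$ & $T=\widehat\kappa_r$\\
\midrule
$r=3$ & $1-3=-2$ & $1-3=-2$\\
$r=4$ & $1-4+2=-1$ & $1-4=-3$\\
$r=5$ & $(-8+4\cdot10-2\cdot12-4\cdot4)/n=-8/n$ & $(-8+4\cdot10)/n=32/n$\\
$r\ge6$ & $1-4+2=-1$ & $32/n$\\
\bottomrule
\end{tabular}
\end{center}
For $\widehat M_5$, the four summands come from the empty set, the singletons, the opposite pairs and the adjacent pairs. No leading term is zero, and the sum has absolute value at least $1/n$ for large $n$. The common factor in $c_B$ is at least $n^{-2r}$, which proves the lemma. \qed

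\end{document}
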